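\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\D{{\cal D}}
\def\X{{\cal X}}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{A short proof of consistency for nearest-neighbor tests of lossless feature selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gy\"orfi, Linder and Walk proposed nearest-neighbor tests of the hypothesis that a given subvector of the features attains the same minimum risk as the whole feature vector. We give a short proof of their consistency theorem for classification. We condition on the features and extract the negative bias of the test statistic from a single event, namely that all $k$ neighbors carry the less likely label. Markov's and Chebyshev's inequalities handle the remaining terms. The proof allows any nonnegative threshold tending to zero and bounds the Type~I error by $n^{-1+o(1)}$. The same argument applies to the regression test. There smoothness is also needed with respect to the full feature vector, and an example shows that this condition cannot be omitted.
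\end{abstract}

\section{Introduction}

This paper concerns the consistency of two tests for deciding whether some features can be discarded without making prediction harder.

Let $X=(X^{(1)},\dots,X^{(d)})$ be a random feature vector with label $Y$, and let $S$ be a nonempty proper subset of $\{1,\dots,d\}$. Write $L^*$ for the smallest risk of a predictor that sees $X$, and $L^*(S)$ for that of a predictor that sees only $X_S=(X^{(i)},i\in S)$. Risk means error probability in classification and mean squared error in regression. The null hypothesis is that the selection is lossless, $L^*(S)=L^*$, and the alternative is $L^*(S)>L^*$. A test is consistent if its probability of a wrong decision tends to zero under both.

Tests with dimension-dependent thresholds were given by Gy\"orfi and Walk \cite{GyWa17} for classification and by Devroye et al.\ \cite{DeGyLuWa18} for regression. Gy\"orfi, Linder and Walk \cite{GLW} designed $k$-nearest-neighbor ($k$-NN) statistics that are biased downwards under the null hypothesis. This allowed them to use the threshold $\log n/\sqrt n$ in every dimension. All these results assume some smoothness. For the related hypothesis of conditional independence, Sutherland \cite{Sut26} has shown that no test is consistent for all distributions.

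The difficult part of \cite{GLW} is the null hypothesis. There the fluctuations are controlled by an extended Efron--Stein inequality and leave-one-out moment bounds. In classification, the bias is bounded by conditioning on the $k$-NN radius, estimating a binomial tail through Stirling's formula, and importing an approximation bound from D\"oring et al.\ \cite{DoGyWa18}.

Our proof needs none of these steps. It rests on two observations. First, the event that all $k$ neighbors have the less likely label already contributes $-2(L^*)^k$ to the bias. This has size $n^{-o(1)}$, so every polynomially small error is negligible. Second, it is enough to center at the conditional mean given the features. Then the neighborhoods are fixed, and the estimates at two points are independent unless the points share a neighbor. We never have to study how an estimate reacts to the removal of a sample point.

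The negative-bias strategy, the reduction \eqref{reduce} and the argument for the classification alternative come from \cite{GLW}. The nearest-neighbor tools are classical. The cone argument is due to Stone \cite{Sto77}, and the mass of the $k$-NN ball is used as in \cite{ChDa14,DoGyWa18}. Computing variances by counting shared neighbors is familiar from two-sample testing, see Schilling \cite{Sch86}, Henze \cite{Hen88} and Kanekar \cite{Kan25}. The only nearest-neighbor result we quote without proof is Stone's consistency theorem. It is also used in \cite{GLW}, and we do not need it for the classification null hypothesis.

Section~\ref{sec-class} states the main theorem, on classification, together with the inequality that replaces the binomial estimate. Section~\ref{sec-regr} treats regression and the smoothness condition required there. Section~\ref{sec-proofs} contains the proofs.

\section{The test for classification}
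\label{sec-class}

Let $\mu$ be the distribution of $X$ and put $m(x)=\EXP[Y\mid X=x]$. The data are two samples
\[
\D_n=\{(X_i,Y_i)\}_{i=1}^n,\qquad \D_n'=\{(X_i',Y_i')\}_{i=1}^n,
\]
and these $2n$ pairs and $(X,Y)$ are i.i.d. For $1\le k=k_n<n$, let $N(x)$ be the set of indices of the $k$ points among $X_1,\dots,X_n$ closest to $x$ in Euclidean distance, and set
\[
m_n(x)=\frac1k\sum_{i\in N(x)}Y_i .
\]
Throughout, a hat marks the object obtained when $X$ is replaced by $\widehat X=X_S$. This defines $\widehat\mu$, $\widehat m$, $\widehat N$, $\widehat m_n$ and $\widehat L^*=L^*(S)$. As in \cite{GLW}, ties are assumed to have probability zero: $\|X-X_1\|\ne\|X-X_2\|$ a.s., and likewise with hats.

Stone's theorem (\cite{Sto77}, \cite[Theorem 6.1]{GyKoKrWa02}) says that if ties have probability zero, $\EXP[Y^2]<\infty$, $k\to\infty$ and $k/n\to0$, then
\begin{equation}
\label{stone}
\EXP\int(m_n-m)^2\,d\mu\to0 .
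\end{equation}

Now let $Y$ be $\pm1$-valued. The less likely label at $x$ has conditional probability $(1-|m(x)|)/2$, so
\begin{equation}
\label{bayes}
L^*=\int\frac{1-|m|}2\,d\mu,\qquad
\widehat L^*=\int\frac{1-|\widehat m|}2\,d\widehat\mu .
\end{equation}
With the convention $\sgn 0=1$, the test of \cite{GLW} computes
\[
T_n=\frac1n\sum_{i=1}^n\Big(Y_i'\sgn m_n(X_i')-|\widehat m_n(\widehat X_i')|\Big)
\]
and rejects the null hypothesis when $T_n$ exceeds a threshold $a_n$.

\begin{definition}[cf.\ \cite{ChDa14,DoGyWa18}]
The function $m$ satisfies the modified Lipschitz condition if, for some $C^*>0$ and $0<\alpha\le1$,
\[
|m(x)-m(z)|\le C^*\mu(S_{x,\|x-z\|})^{\alpha}\qquad\text{for all }x,z,
\]
where $S_{x,r}$ is the closed ball of radius $r$ about $x$. The condition for $\widehat m$ is the same, with $\widehat\mu$ in place of $\mu$.
\end{definition}

\begin{theorem}
\label{class}
Suppose that ties have probability zero, $k\to\infty$, $k=o(\log n)$ and $0\le a_n\to0$.
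\begin{itemize}
\item[\rm(a)] If $\widehat L^*>L^*$, then $\PROB\{T_n\le a_n\}\to0$.
\item[\rm(b)] If $\widehat L^*=L^*$, $\widehat m$ satisfies the modified Lipschitz condition and $1-\EXP[\widehat m(\widehat X)^2]>0$, then
\[
\PROB\{T_n>a_n\}\le\PROB\{T_n\ge0\}\le \frac{e^{ck}}{n}=n^{-1+o(1)},
\]
where $c$ depends only on the distribution of $(X,Y)$ and on $S$.
\end{itemize}
\end{theorem}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] Theorem 1 of \cite{GLW} follows by taking $k=\lfloor\sqrt{\log n}\rfloor$, $a_n=\log n/\sqrt n$, and $\alpha$ equal to the reciprocal of the dimension. The bound on the Type~I error derived there is $O(1/\log^2n)$.
\item[(ii)] One could also read the condition on $\widehat m$ in \cite{GLW} as a condition on the function $x\mapsto\widehat m(x_S)$ on $\R^d$, relative to $\mu$. That reading implies ours: take $x$ and $z$ equal outside $S$, and use $\mu(S_{x,r})\le\widehat\mu(S_{x_S,r})$.
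\end{itemize}

The negative bias comes from the following inequality, which takes the place of Lemma~1 of \cite{GLW}. The variables in it need not be identically distributed, so it can be applied after conditioning on the features.

\begin{lemma}
\label{gain}
Let $|a|\le1$, and let $\bar Z$ be the average of independent $\pm1$-valued random variables $Z_1,\dots,Z_k$ with $|\EXP Z_i-a|\le\delta$ for all $i$. Then
\[
\EXP|\bar Z|\ge|a|+2\Big(\frac{1-|a|}2\Big)^k-(k+1)\delta .
\]
\end{lemma}

\section{The test for nonparametric regression}
\label{sec-regr}

Let $Y$ be real valued with $\EXP[Y^2]<\infty$. Now $L^*=\EXP[(Y-m(X))^2]$, and
\begin{equation}
\label{excess}
\widehat L^*-L^*=\int m^2\,d\mu-\int\widehat m^2\,d\widehat\mu
=\EXP\big[(m(X)-\widehat m(\widehat X))^2\big].
\end{equation}
The regression test of \cite{GLW} rejects the null hypothesis when
\[
T_n=\frac1n\sum_{i=1}^n\Big(Y_i'm_n(X_i')-\widehat m_n(\widehat X_i')^2\Big)
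\]
exceeds $a_n$. The parameters chosen there are $k=\lfloor\log n\rfloor$ and $a_n=\log n/\sqrt n$.

\begin{theorem}
\label{regr}
Suppose that ties have probability zero, $k\to\infty$, $k=n^{o(1)}$ and $0\le a_n\to0$.
\begin{itemize}
\item[\rm(a)] If $\widehat L^*>L^*$, then $\PROB\{T_n\le a_n\}\to0$.
\item[\rm(b)] If $\widehat L^*=L^*>0$, $\EXP[Y^4\mid X]\le C$ a.s.\ for a constant $C$, and both $m$ and $\widehat m$ satisfy the modified Lipschitz condition, then $kT_n\to-L^*$ in probability. In particular, $\PROB\{T_n>a_n\}\to0$.
\end{itemize}
\end{theorem}

The smoothness hypothesis of Theorem 2(b) in \cite{GLW} mentions only $\widehat m$, although its proof applies the approximation bound of \cite{DoGyWa18} to $m$ as well. Under the null hypothesis, $x\mapsto\widehat m(x_S)$ is a version of $m$ by \eqref{excess}. So if the hypothesis is read as in Remark~(ii), both of our conditions hold and Theorem~\ref{regr} contains that result. If it is read relative to $\widehat\mu$ alone, then we have added an assumption, and without it the statement is false:

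\begin{proposition}
\label{example}
Let $d=2$, $S=\{1\}$, $k=\lfloor\log n\rfloor$ and $a_n=\log n/\sqrt n$. There is a distribution of $(X,Y)$ such that ties have probability zero, $Y$ is bounded, $\widehat L^*=L^*=1$, and $\widehat m$ satisfies the modified Lipschitz condition with $C^*=\alpha=1$, but
\[
\limsup_{n\to\infty}\PROB\{T_n>a_n\}=1 .
\]
\end{proposition}

\section{Proofs}
\label{sec-proofs}

\subsection{Two nearest-neighbor estimates}

Put $\X_n=(X_1,\dots,X_n)$. Given $\X_n$, the sets $N(x)$ are fixed, and the labels $Y_i$ are independent with means $m(X_i)$. Let $r(x)$ be the $\mu$-mass of the smallest closed ball about $x$ that contains its $k$ nearest neighbors, and let $\rho_n=\int r\,d\mu$. If $m$ satisfies the modified Lipschitz condition, Jensen's inequality gives
\begin{equation}
\label{osc}
\int\max_{i\in N(x)}|m(X_i)-m(x)|\,\mu(dx)\le C^*\int r^\alpha\,d\mu\le C^*\rho_n^\alpha .
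\end{equation}
Everything in this subsection also holds with hats.

\begin{lemma}
\label{nn}
Suppose that ties have probability zero.
\begin{itemize}
\item[\rm(a)] $\EXP\rho_n=k/(n+1)$.
\item[\rm(b)] Let $h(x)$ be a measurable function of $x$ and $m_n(x)$ such that, almost surely, $\EXP[h(x)^2\mid\X_n]\le C$ for $\mu$-almost all $x$. Then $I=\int h\,d\mu$ satisfies
\[
\EXP\big[(I-\EXP[I\mid\X_n])^2\big]\le C\gamma(k+1)^2/n,
\]
where $\gamma$ depends only on the dimension.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X'$ be a further independent copy of $X$. The $n+2$ points $X,X',X_1,\dots,X_n$ are exchangeable and a.s.\ distinct.

(a) $\EXP\rho_n$ is the probability that, of the $n+1$ points other than $X$, the point $X'$ is one of the $k$ closest to $X$. This is $k/(n+1)$.

(b) Given $\X_n$, the covariance of $h(x)$ and $h(z)$ is at most $C$, and it is zero if $N(x)$ and $N(z)$ are disjoint. Integrating over $x$, $z$ and $\X_n$ gives
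\[
\EXP\Var(I\mid\X_n)\le C\,\PROB\{N(X)\cap N(X')\ne\emptyset\}.
\]
Draw arrows from each of the $n+2$ points to its $k+1$ nearest neighbors among the others. No point $v$ receives more than $\gamma(k+1)$ arrows. To see this, cover the space by a finite number $\gamma$ of cones with apex $v$, each of angular diameter less than $\pi/3$. If $u,w$ lie in one cone and $0<\|w-v\|\le\|u-v\|$, then $\|u-w\|<\|u-v\|$. Hence, among any $k+2$ points other than $v$ in one cone, the farthest from $v$ sends no arrow to $v$.

It follows that at most $\gamma(k+1)^2$ of the $n+1$ points other than $X$ have a target in common with $X$. If $N(X)\cap N(X')\ne\emptyset$, then $X'$ is one of them. By exchangeability, this has probability at most $\gamma(k+1)^2/(n+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{class}}

Put $I_n=\int|\widehat m_n|\,d\widehat\mu$. Given $\D_n$, the statistic $T_n$ is an average of $n$ i.i.d.\ terms bounded by $2$ in absolute value. Centering it at its conditional mean gives
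\begin{equation}
\label{split}
T_n=\int m\sgn m_n\,d\mu-I_n+U_n,\qquad \EXP[U_n^2]\le4/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{class}(a)]
We have $0\le|m|-m\sgn m_n\le2|m_n-m|$. So \eqref{split}, together with \eqref{stone} for $m_n$ and for $\widehat m_n$, shows that in probability
\[
T_n\to\int|m|\,d\mu-\int|\widehat m|\,d\widehat\mu=2(\widehat L^*-L^*)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gain}]
By symmetry we may assume $a\ge0$. Take expectations in
\[
|\bar Z|\ge\bar Z+2\,\IND_{\{Z_1=\dots=Z_k=-1\}} .
\]
The first term gives at least $a-\delta$. The probability of the event is a product of $k$ numbers in $[0,1]$, each within $\delta/2$ of $(1-a)/2$, so it is at least $((1-a)/2)^k-k\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}(b)]
By \eqref{bayes}, the hypotheses give $L^*=\widehat L^*>0$ and $\int|m|\,d\mu=\int|\widehat m|\,d\widehat\mu$. Thus \eqref{split} implies
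\begin{equation}
\label{reduce}
T_n\le\int|\widehat m|\,d\widehat\mu-I_n+U_n .
\end{equation}
Given $\widehat\X_n$, apply Lemma~\ref{gain} to the labels $Y_i$, $i\in\widehat N(\widehat x)$, with $a=\widehat m(\widehat x)$, and integrate over $\widehat x$. Using \eqref{osc} for the error term, we get
\[
\EXP[I_n\mid\widehat\X_n]\ge\int|\widehat m|\,d\widehat\mu
+2\int\Big(\frac{1-|\widehat m|}2\Big)^k d\widehat\mu-(k+1)C^*\widehat\rho_n^{\,\alpha}.
\]
The last integral is at least $(L^*)^k$, by Jensen's inequality and \eqref{bayes}. With $V_n=\EXP[I_n\mid\widehat\X_n]-I_n$, we obtain
\[
T_n\le-2(L^*)^k+U_n+V_n+(k+1)C^*\widehat\rho_n^{\,\alpha}.
\]
If $T_n\ge0$, one of the last three terms must exceed $\varepsilon=(L^*)^k/2$. Apply Chebyshev's inequality to $U_n$ and $V_n$, and Markov's inequality to $\widehat\rho_n$. By \eqref{split} and Lemma~\ref{nn},
\[
\PROB\{T_n\ge0\}\le\frac{4+\gamma(k+1)^2}{n\varepsilon^2}
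+\frac kn\Big(\frac{(k+1)C^*}{\varepsilon}\Big)^{1/\alpha}\le\frac{e^{ck}}n
\]
for a suitable constant $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{regr}}

\begin{proof}[Proof of Theorem~\ref{regr}(a)]
Replace $m_n$ and $\widehat m_n$ by $m$ and $\widehat m$ in $T_n$, and call the result $T_n^\circ$. By the law of large numbers and \eqref{excess}, $T_n^\circ\to\widehat L^*-L^*>0$ in probability. Writing $\|\cdot\|_2$ for the $L_2$ norm of a random variable, we have
\begin{align*}
\EXP|T_n-T_n^\circ|&\le\|Y\|_2\,\|(m_n-m)(X)\|_2\\
&\quad+\|(\widehat m_n+\widehat m)(\widehat X)\|_2\,\|(\widehat m_n-\widehat m)(\widehat X)\|_2 ,
\end{align*}
which tends to zero by \eqref{stone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{regr}(b)]
By Jensen's inequality, $m^4$ and $\EXP[m_n^4\mid\X_n]$ are at most $C$ almost everywhere, and likewise with hats. So each summand of $T_n$ has second moment at most $4C$. Center $T_n$ given $\D_n$, as in \eqref{split}, and then apply Lemma~\ref{nn}(b) to $mm_n$ and to $\widehat m_n^2$. This gives
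\[
T_n=\int m\,\EXP[m_n\mid\X_n]\,d\mu-\int\EXP[\widehat m_n^2\mid\widehat\X_n]\,d\widehat\mu+O_{\PROB}(k/\sqrt n).
\]
With $v(\widehat x)=\Var(Y\mid\widehat X=\widehat x)$,
\[
\EXP[\widehat m_n(\widehat x)^2\mid\widehat\X_n]
=\Big(\frac1k\sum_{i\in\widehat N(\widehat x)}\widehat m(\widehat X_i)\Big)^2
+\frac1{k^2}\sum_{i\in\widehat N(\widehat x)}v(\widehat X_i).
\]
Since $\widehat m$ is bounded, \eqref{osc} and Lemma~\ref{nn}(a) show that the first term integrates to $\int\widehat m^2\,d\widehat\mu+O_{\PROB}((k/n)^\alpha)$. The second integrates to $(\widehat L^*+o_{\PROB}(1))/k$, by \eqref{stone} for the bounded label $v(\widehat X)$, whose mean is $\widehat L^*$. Under the null hypothesis $\int\widehat m^2\,d\widehat\mu=\int m^2\,d\mu$, so
\begin{equation}
\label{expand}
T_n=B_n-\frac{L^*+o_{\PROB}(1)}k,\qquad
B_n=\int\frac{m(x)}k\sum_{i\in N(x)}\big(m(X_i)-m(x)\big)\,\mu(dx).
\end{equation}
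So far we have not used the smoothness of $m$. By \eqref{osc} and Lemma~\ref{nn}(a), it gives $B_n=O_{\PROB}((k/n)^\alpha)=o_{\PROB}(1/k)$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{example}}

This example plays no part in the proofs above. We join blocks of rapidly decreasing mass, each tuned to one sample size. This is a standard device, used for instance in \cite{Sut26}. Within a block, points with small $m$ are forced to take neighbors with larger $m$.

\begin{proof}[Proof of Proposition~\ref{example}]
Let $p_j$, $j\ge1$, be probabilities proportional to $e^{-3^j}$, so that $\sum_{i>j}p_i=O(p_j^3)$. Block $j$ consists of $M_j$ pairs of horizontal segments. Its $l$th pair has a \emph{light} segment of mass $p_j/(5M_j)$, lying within distance $1/10$ of $(10j,10l)$, and a \emph{heavy} segment of mass $4p_j/(5M_j)$, lying within distance $1/10$ of $(10j+1,10l)$. Choose all segments to have pairwise disjoint projections on the first axis, and let $\mu$ be uniform on each. Ties then have probability zero. A point takes its neighbors first from its own segment and next from the other segment of its pair.

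Let $F$ be the distribution function of $X^{(1)}$, and let $Y=F(X^{(1)})+\xi$ with an independent uniform sign $\xi$. Then $m(x)=F(x^{(1)})$, $\widehat m=F$ and $L^*=\widehat L^*=1$. Also $|F(u)-F(u')|\le\widehat\mu(S_{u,|u-u'|})$, so \eqref{expand} holds.

Choose $n_j$ and $M_j$ recursively. Take $n=n_j$ so large that $k\ge p_j^{-3}$, that every segment of the earlier blocks has mass at least $2k/n$, and that $M_j:=\lfloor2np_j/(5k)\rfloor\ge5$. At this sample size, the expected number of sample points on a light segment of block $j$ lies in $[k/2,3k/5]$. On every other segment of blocks $1,\dots,j$ it is at least $2k$.

Call a light segment of block $j$ \emph{good} if it holds at most $3k/4$ sample points and its partner holds at least $k$. Call any other segment of blocks $1,\dots,j$ good if it holds at least $k$ sample points. By Chebyshev's inequality, each of these segments fails to be good with probability $O(1/k)$, uniformly. So the union $G$ of the good segments satisfies
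\[
\EXP\mu(G^c)\le O(1/k)+\sum_{i>j}p_i=O(p_j^3).
\]

Put $t_j=F(10j+1/2)$. Let $g=m(t_j-m)/4$ on the light segments of block $j$ and $g=0$ elsewhere, so that $0\le g\le1$. A neighbor $X_i$ on the same segment as $x$ has $|m(X_i)-m(x)|\le r(x)$, because this difference is the mass of the piece of the segment between the two points. If $x$ lies on a good light segment of block $j$, then at least $k/4$ of its neighbors lie on the partner segment, where $m\ge t_j$, and the rest lie on its own segment. Every other $x\in G$ has all its neighbors on its own segment. Hence the integrand of $B_n$ is at least $g-r$ on $G$, and it is at least $g-2$ everywhere. By Markov's inequality and Lemma~\ref{nn}(a),
\[
B_n\ge\int g\,d\mu-\rho_n-2\mu(G^c)=\int g\,d\mu-O_{\PROB}(p_j^3).
\]
Since $m(X)$ is uniform on $[0,1]$ and $t_j\to1$,
\[
\int g\,d\mu=\frac14\int_{t_j-p_j/5}^{t_j}t(t_j-t)\,dt\sim\frac{p_j^2}{200}.
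\]
Both $1/k$ and $a_n$ are $O(p_j^3)$ at $n=n_j$, so \eqref{expand} yields $\PROB\{T_{n_j}>a_{n_j}\}\to1$.
\end{proof}

\end{document}
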